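# Different Directions, Same Latent: A Sharp Threshold for Modality Split in a Random Superposition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse autoencoder (SAE) trained on image and text embeddings often gives one concept a different latent in each modality. Lee et al. explain this *modality split* by a difference between the concept's image and text directions. In their analysis one concept is active at a time, and splitting is optimal for an SAE with two latents per concept, however close the directions are. We determine how far this explanation extends when concepts interfere. Our model has $n\ge d^{1+\varepsilon}$ random concepts in dimension $d$, with exponential amplitudes and a polynomially small cross-modal cosine distance $\Delta$. On average $k$ concepts are active, where $k$ lies between a power of $\log d$ and a small power of $d$. We consider shared SAEs with $O(n)$ latents, about $k$ active latents, unit decoder columns, and codes of mean squared norm $O(k)$. Their optimal reconstruction loss is $(2+o(1))\,k\min\{\Delta,\,k/(d\Delta)\}$. Near-optimal SAEs split almost every concept above $\Delta=\sqrt{k/d}$ and merge almost every concept below it, without any alignment penalty. At the threshold, modality-specific SAEs are better by a factor $\Omega(\sqrt{d/k})$. Far below the threshold, and for $n\ge d^2$, the merging error becomes negligible exactly when the SAE is allowed at least $3/2$ active latents per active concept.

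## 1 Introduction

Sparse autoencoders decompose the embeddings of vision–language models into a few interpretable directions. These decompositions are most useful when an image and its caption activate the same latents. Often they do not, a phenomenon called *modality split* [2, 3, 4].

Lee, Kwon, Min, and Sohn [1] trace the split to *cross-modal feature heterogeneity*: the image and text directions of a concept differ. They analyze a Top-1 SAE in the limit where concepts are active one at a time. Given two latents per concept, such an SAE separates the two directions and has no error to leading order. In their theory, merging is caused by a shortage of latents or by an alignment penalty.

Their synthetic experiment points to a third cause. A shared Top-$K$ SAE with 8192 latents and no penalty merges nearby image and text directions, although the data contain only 3072 directions. Two modality-specific SAEs of half the width then reconstruct better. Dead latents could account for this, but global optimality in the Top-1 model cannot.

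In this paper, we show that both effects occur at the global optimum once several concepts are active together. A latent reserved for images must respond to one direction and ignore a nearby one. Its encoder vector is therefore long, and a long encoder vector amplifies interference from the other active concepts. Our main result is a lower bound showing that untied weights, biases, and any constant factor of extra width cannot avoid this cost.

Our contributions are as follows. All of them concern the random model and the class of SAEs defined in Section 3.

- In Section 4, we identify the two competing costs, one for merging a concept and one for splitting it.
- In Section 5, we determine the trade-off between reconstruction and latent overlap, including its leading constant. This gives a sharp threshold for modality split at $\Delta=\sqrt{k/d}$. Far below the threshold, and for $n\ge d^2$, we also determine what additional active latents can repair.
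- In Section 6, we deduce a polynomial separation between shared and modality-specific SAEs.

## 2 Related Work

**Modality split and latent alignment.** Papadimitriou et al. [2] observed that most SAE latents of vision–language embeddings are specific to one modality. Kaushik et al. [3] and Dhimoïla et al. [4] add losses that encourage shared latents. The closest work is that of Lee et al. [1], whose generative model we use. Their Corollary 1 shows that splitting is optimal to leading order in the sparse Top-1 limit. Their Propositions 1 and 2 compute the cost of merging a single concept. That cost is one of the two terms in our trade-off. The other term is absent from their limit.

**Limits of linear encoders.** O'Neill et al. [5] prove that a one-layer encoder cannot perform exact sparse inference in superposition. Garg et al. [6] nearly determine the dimension needed to read sparse features with linear probes. Cui et al. [7] show that SAEs can fail to recover features that are not extremely sparse. These works study recovery of the true code. We bound the reconstruction loss over all dictionaries in our class, and the best dictionary need not be the true one. The amplification of noise by a dual basis is classical, for example in the decorrelating detector of multiuser communication [8].

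**Recovery, hedging, and absorption.** Peng et al. [9] prove recovery results for dictionaries whose codes need not come from a linear encoder. Chanin et al. describe *feature absorption* for hierarchical features [10] and *feature hedging* for correlated features in narrow SAEs [11]. Here the concepts are independent and latents are plentiful. Our construction with $3/2$ latents per concept resembles the parent–child representations discussed in [10].

## 3 Preliminaries

**Embeddings with random features.** As in [1], an image and its caption share a code $z\in\mathbb R_+^n$ with independent coordinates. Each coordinate is nonzero with probability $p=k/n$. When nonzero it is exponential with rate 1, as in the experiments of [1].

For each concept $i\in[n]$, draw an independent, uniformly random orthonormal pair $a_i,b_i\in\mathbb R^d$. Writing $+$ for images and $-$ for text, set

$$
\phi_i^\pm=c\,a_i\pm h\,b_i,\qquad h=\sqrt{\Delta/2},\quad c=\sqrt{1-h^2},\qquad x^\pm=\sum_{i\in[n]}z_i\phi_i^\pm .
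$$

The two directions of each concept are unit vectors at cosine distance $\Delta$. We fix $\varepsilon\in(0,1/4)$ and let $d\to\infty$ with

$$
d^{1+\varepsilon}\le n\le d^{1/\varepsilon},\qquad (\log d)^7\le k\le d^{\varepsilon/10},\qquad d^{-1+\varepsilon}\le\Delta\le d^{-\varepsilon}.\tag{1}
$$

All results hold on one event of probability $1-o(1)$ for the directions, given in Lemma 1. Expectations are taken with the directions fixed.

**Sparse autoencoder.** An SAE of width $m$ computes pre-activations $t_j(x)$, a code $u(x)$, and a reconstruction $\tilde x(x)$, where

$$
t_j(x)=e_j^\top x+\beta_j,\qquad \tilde x(x)=w_0+\sum_{j\in[m]}u_j(x)\,w_j .
$$

The code is obtained from a threshold $\tau(x)\ge0$ common to all latents. We have $u_j=t_j$ if $t_j>\tau$, and $u_j=0$ if $t_j<\tau$. Either value is allowed at equality. Latent $j$ is *active* if $u_j\neq0$.

The threshold may be any measurable function of $x$. This covers ReLU, Top-$K$ applied to positive parts [12], and BatchTop-$K$ with its fixed inference threshold [13].

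Fix a constant $B\ge3$. A shared SAE is **$K$-admissible** if $\|w_j\|=1$ for $j\in[m]$ and, in both modalities,

$$
m\le Bn,\qquad \mathbb E\|u(x^\pm)\|_2^2\le Bk,\qquad \mathbb E\|u(x^\pm)\|_0\le K .
$$

For comparison, the true code has $\mathbb E\|z\|_2^2=2k$. Encoder weights and biases are otherwise unrestricted, and all parameters may depend on the feature directions. The reconstruction loss is

$$
\mathcal L=\mathbb E\|x^+-\tilde x(x^+)\|^2+\mathbb E\|x^--\tilde x(x^-)\|^2 .
$$

Let $\mathcal L^\star(K)$ be its infimum over $K$-admissible SAEs. We call $K_0=\lceil k+k^{2/3}\rceil$ the *matched budget*. Its lower-order term absorbs fluctuations in the number of active concepts.

## 4 The Cost of Separating Two Nearby Directions

We measure modality split by counting the latents that a paired image and text have in common.

**Definition 1 (Latent Overlap).** The overlap of a shared SAE is

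$$
\mathrm{Ov}=\frac1k\,\mathbb E\,\big|\operatorname{supp}u(x^+)\cap\operatorname{supp}u(x^-)\big| .
$$

At the matched budget, overlap near 0 means an almost complete split. Overlap near 1 means that the two supports almost coincide.

**Merging a concept.** One latent with $e_j=w_j=a_i$ handles both modalities. It misses the component $\pm z_ih\,b_i$. The mean squared error per active concept is therefore $2h^2=\Delta$, in agreement with [1].

**Splitting a concept.** Two latents can use the decoder columns $\phi_i^+$ and $\phi_i^-$. To keep each silent on the other modality, take the dual basis

$$
e_i^\pm=\frac{a_i}{2c}\pm\frac{b_i}{2h},\qquad \|e_i^\pm\|^2=\frac1{4c^2h^2}=\frac{1+o(1)}{2\Delta}.\tag{2}
$$

The other active concepts contribute a variance of about $2k/d$ along any unit vector. The error per active concept is now about $k/(d\Delta)$.

These are the costs of two particular designs. The next section shows that, to leading order, no admissible SAE at the matched budget improves on a mixture of them.

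## 5 Analysis of Shared Sparse Autoencoders under Interference

Theorem 1 gives the trade-off between reconstruction and overlap, and Corollary 1 locates the threshold. Theorem 2 treats larger activation budgets. The proofs are in Appendix B.

**Why splitting also sacrifices reconstruction.** We first fix the overlap and minimize the loss.

**Theorem 1.** *Assume (1) and fix $f\in[0,1]$. Every sequence of $K_0$-admissible SAEs with $\mathrm{Ov}\to f$ satisfies*

$$
\mathcal L\ge(2-o(1))\,k\left(f\Delta+(1-f)\frac{k}{d\Delta}\right).
$$

*There are $K_0$-admissible Top-$K_0$ SAEs, with at most $2n$ latents and $\mathrm{Ov}\to f$, that attain this bound up to a factor $1+o(1)$.*

The bound does not depend on how the SAE was trained, so it applies under any alignment penalty.

The proof has three steps. First, almost every active concept is reconstructed by a single latent, whose pre-activation is nearly proportional to the amplitude. Second, the threshold must be near zero, since weak concepts would otherwise be lost. Third, a latent that stays below this threshold on the other modality must have a long encoder vector.

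The second step is where Top-1 with one active concept differs. There the threshold can follow that concept's amplitude, and competition separates its two latents at no cost. A single threshold cannot follow $k$ independent amplitudes.

**Why ample capacity does not prevent collapse.** Minimizing over $f$ gives a phase transition.

**Corollary 1.** *Under (1),*

$$
\mathcal L^\star(K_0)=(2+o(1))\,k\,\min\left\{\Delta,\ \frac{k}{d\Delta}\right\}.
$$

*Fix $\gamma\in(0,1)$, and consider $K_0$-admissible SAEs with $\mathcal L\le(1+o(1))\mathcal L^\star(K_0)$.*

- *If $\Delta\le(1-\gamma)\sqrt{k/d}$, then $\mathrm{Ov}\to1$.*
- *If $\Delta\ge(1+\gamma)\sqrt{k/d}$, then $\mathrm{Ov}\to0$.*

Above the threshold, the split predicted in [1] survives interference and holds for every near-minimizer. Below it, reconstruction alone aligns the supports, even when there are many more than $2n$ latents. The reconstruction cost of alignment thus changes sign at $\sqrt{k/d}$.

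**Why three latents per pair are needed.** With a larger budget, an SAE can keep a shared latent for each concept and add a correction when the amplitude is large. To describe the optimum, define for $\pi,\pi'\in[0,1]$

$$
q(\pi)=\int_0^\pi\log^2(1-\xi)\,d\xi,\qquad H(\pi,\pi')=\frac{2q(\pi)q(\pi')}{q(\pi)+q(\pi')},\qquad H(0,0)=0 .
$$

The value $q(\pi)$ is the part of the amplitude's second moment that lies below its $\pi$-quantile. For $\kappa\ge1$, let

$$
F(\kappa)=\inf\Big\{\mathbb E\,H(\Pi,\Pi')\ :\ \tfrac12\,\mathbb E[\Pi+\Pi']\ge2-\kappa\Big\},
$$

where the infimum is over random pairs in $[0,1]^2$. Here $\Pi$ and $\Pi'$ are the fractions of a concept's image and text occurrences that receive no correction.

**Theorem 2.** *Assume (1), $n\ge d^2$, and $\Delta=o(\sqrt{k/d})$. Fix $\kappa\in(1,2]$ and let $K=\lfloor\kappa k\rfloor$. Then*

$$
\mathcal L^\star(K)=\big(F(\kappa)+o(1)\big)\,k\Delta,
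$$

*and this value is attained by Top-$K$ SAEs with $3n$ latents and tied weights. Moreover:*

- *If $\kappa\ge3/2$, then $F(\kappa)=0$.*
- *If $\kappa<3/2$, then $0<q(3-2\kappa)\le F(\kappa)\le2q(3-2\kappa)$. In this case, all $K$-admissible SAEs with $\mathcal L=O(k\Delta)$ have $\mathrm{Ov}\ge3-2\kappa-o(1)$.*

The construction at $\kappa=3/2$ is asymmetric. The shared latent points along the direction of one modality, and the other modality uses a second latent as a correction. An image–text pair then spends three activations on the concept. Each modality is favored by half of the concepts, which balances the two budgets.

## 6 A Separation from Modality-Specific Sparse Autoencoders

In the tied Top-1 model of [1], the error on an input $x$ is $\|x\|^2-\max_j(w_j^\top x)_+^2$. Concatenating an image dictionary and a text dictionary can only reduce it. The optimal shared SAE in that model is therefore never worse than two modality-specific SAEs of the same total width. With interference, it can be much worse.

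**Proposition 1.** *Under (1), there are two modality-specific Top-$K_0$ SAEs, each with $n$ latents and tied unit-norm weights, whose total loss is at most $(4+o(1))k^2/d$. At $\Delta=\sqrt{k/d}$, the loss of every $K_0$-admissible shared SAE is larger by a factor of at least $(\tfrac12-o(1))\sqrt{d/k}$.*

A modality-specific encoder never needs to tell $\phi_i^+$ from $\phi_i^-$, so it pays neither cost from Section 4. This supports the first stage of the method in [1] by an argument that does not involve optimization failures.

## 7 Conclusion

In a random superposition model, heterogeneous directions make modality split optimal for admissible SAEs only when their cosine distance exceeds $\sqrt{k/d}$. Closer directions are merged at the matched budget because a linear encoder cannot separate them cheaply. A constant factor of extra width does not help. Separate encoders remove the obstruction. Far below the threshold, so does a 50% larger activation budget.

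## References

[1] C. Lee, J. Kwon, K. Min, and J. Sohn. Same concept, different directions: Cross-modal feature heterogeneity in sparse autoencoders. arXiv:2606.29888, 2026.

[2] I. Papadimitriou et al. Interpreting the linear structure of vision-language model embedding spaces. 2025.

[3] C. Kaushik, D. Barch, and A. Fanelli. Decomposing multimodal embedding spaces with group-sparse autoencoders. arXiv:2601.20028, 2026.

[4] G. Dhimoïla, T. Fel, V. Boutin, and A. Picard. Cross-modal redundancy and the geometry of vision-language embeddings. arXiv:2602.06218, 2026.

[5] C. O'Neill, A. Gumran, and D. Klindt. Compute optimal inference and provable amortisation gap in sparse autoencoders. ICML, 2025.

[6] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[7] J. Cui et al. On the limits of sparse autoencoders: A theoretical framework and reweighted remedy. arXiv:2506.15963, 2025.

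[8] R. Lupas and S. Verdú. Linear multiuser detectors for synchronous code-division multiple-access channels. IEEE Transactions on Information Theory, 1989.

[9] K. Peng, J. Kleinberg, and N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.

[10] D. Chanin et al. A is for absorption: Studying feature splitting and absorption in sparse autoencoders. 2024.

[11] D. Chanin, T. Dulka, and A. Garriga-Alonso. Feature hedging: Correlated features break narrow sparse autoencoders. 2025.

[12] L. Gao et al. Scaling and evaluating sparse autoencoders. ICLR, 2025.

[13] B. Bussmann, P. Leask, and N. Nanda. BatchTopK sparse autoencoders. 2024.

[14] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Limitations and Future Work

The results are asymptotic, and we report no experiments. They describe achievable losses and say nothing about training dynamics. The synthetic experiment of [1] has $\sqrt{k/d}\approx0.24$, but it lies outside (1) and includes private concepts and observation noise. Our explanation of its collapse is therefore qualitative.

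The lower bounds use linear width, unit decoder columns, and bounded code energy. We do not know whether they hold when $m/n$ grows polynomially. They do not cover deep encoders or a separate jump threshold for each latent. The exponential law matters as well, because the proof uses amplitudes near zero.

Finally, our model has no constant offset between the modalities. If a linear functional identifies the modality, an encoder can use it to silence the other modality's latents. Real embeddings have such a modality gap, and it would be useful to determine how the gap moves the threshold.

## B Proofs of Theoretical Results

Let $P_i$ be the orthogonal projection onto *plane $i$*, the span of $a_i$ and $b_i$. Write

$$
S=\operatorname{supp}z,\qquad \sigma^2=2k/d,\qquad \mu=(\log d)/\sqrt d .
$$

The letter $M\in\{+,-\}$ denotes a modality. Implied constants may depend on the fixed parameters.

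### B.1 Random Features and Interference

**Lemma 1.** *With probability $1-o(1)$, the following hold.*

1. *$\|P_iP_l\|\le\mu$ for all $i\ne l$.*
2. *For every unit $w$ and every $\gamma\ge d^{-1/2+\varepsilon/4}$, at most $4/\gamma^2$ concepts satisfy $\|P_iw\|\ge\gamma$.*
3. *Let $(v_l)$ be any of the families $(a_l),(b_l),(\phi_l^+),(\phi_l^-)$. Uniformly over unit $e$, the empirical law of $\sqrt d\,e^\top v_l$ has second moment $1+o(1)$ and Kolmogorov distance $o(1)$ from $N(0,1)$.*
4. *$\|\sum_l\phi_l^\pm\|\le\sqrt n\log d$.*

*Proof.* Each of the four families consists of independent uniform unit vectors.

Two independent uniform unit vectors have inner product exceeding $\mu/2$ in absolute value with probability at most $2e^{-d\mu^2/8}$. A union bound gives item 1.

For item 2, write the $a_i$ as normalized standard Gaussian vectors. With probability $1-o(1)$, all their squared norms before normalization exceed $0.9d$. A $d\times\ell$ Gaussian matrix has norm above $\sqrt d+\sqrt\ell+0.1\sqrt d$ with probability $e^{-\Omega(d)}$ [14, Section 7.3]. There are $e^{o(d)}$ sets $U\subset[n]$ with $|U|\le d/\log^2d$. Hence $\sum_{i\in U}(a_i^\top w)^2\le2$ for all such $U$ and all unit $w$. The same holds for the $b_i$, so $\sum_{i\in U}\|P_iw\|^2\le4$. Taking $|U|=\lfloor4/\gamma^2\rfloor+1$ proves the claim.

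Item 3 follows from two standard bounds for $n\gg d$ independent samples. The sample second-moment matrix of isotropic vectors with bounded sub-Gaussian norm is within $O(\sqrt{d/n})$ of the identity with probability $1-o(1)$ [14, Section 4.6]. The largest error in the empirical measure of a half-space has expectation $O(\sqrt{d/n})$ [14, Section 8.3]. It remains to note that $\sqrt d$ times a coordinate of a uniform unit vector converges to $N(0,1)$.

Item 4 follows from $\mathbb E\|\sum_l\phi_l^\pm\|^2=n$ and Markov's inequality. ∎

From now on, fix directions with these properties. Since $k\mu=o(1)$, item 1 has the following consequence. For $|U|\le4k$, vectors $v_i$ in plane $i$, and any vector $v$,

$$
\Big\|\sum_{i\in U}v_i\Big\|^2=(1+o(1))\sum_{i\in U}\|v_i\|^2,\qquad \sum_{i\in U}\|P_iv\|^2\le(1+o(1))\|v\|^2 .\tag{3}
$$

The second relation follows from the first by duality.

**Lemma 2.** *Let $\nu=\sum_{l\ne i}z_l\,e^\top\phi_l^M$. Uniformly over $e\neq0$, $i$, and $M$, we have $\mathbb E\nu^2=(1+o(1))\sigma^2\|e\|^2$, and $\nu/(\sigma\|e\|)$ is within Kolmogorov distance $\zeta=o(1)$ of $N(0,1)$. If $e$ lies in plane $i$, then also $\Pr(|\nu|>\sigma\|e\|\log d)=d^{-\omega(1)}$.*

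*Proof.* Take $\|e\|=1$. Item 4 of Lemma 1 gives $|\mathbb E\nu|\le p(\sqrt n\log d+1)=o(\sigma)$. Item 3 gives

$$
\operatorname{Var}\nu=(2p-p^2)\sum_{l\ne i}(e^\top\phi_l^M)^2=(1+o(1))\sigma^2 .
$$

Consider any sequence of triples $(e,i,M)$. Let $X$ have the empirical law in item 3, and let $Z$ be an independent rate-1 exponential. Convergence in law together with convergence of second moments makes $X^2$ uniformly integrable. The same is then true of $Z^2X^2$.

For fixed $\delta>0$, the Lindeberg sum of the uncentered terms of $\nu/\sigma$ is at most

$$
\tfrac12\,\mathbb E\big[Z^2X^2;\ Z|X|>\delta\sqrt{2k}\big]=o(1).
$$

The squares of the means of these terms sum to $O(p)$, so centering does not affect the condition. The Lindeberg–Feller theorem applies. Since the sequence was arbitrary, the convergence is uniform.

If $e$ lies in plane $i$, then $|e^\top\phi_l^M|\le\mu$ for $l\ne i$. For $|\xi|\le1/2$ we have $\mathbb E\exp(\xi z_l)\le\exp(p\xi+2p\xi^2)$. Take $\lambda=\pm(\log d)/(2\sigma)$, for which $|\lambda|\mu=o(1)$. Then $\mathbb E\exp(\lambda\nu)\le\exp((\frac14+o(1))\log^2d)$. Markov's inequality bounds each tail by $\exp(-(\frac14-o(1))\log^2d)$. ∎

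### B.2 Constructions

All constructions have zero biases and weights bounded by a polynomial in $d$. Their errors and codes therefore have polynomially bounded fourth moments. By Cauchy–Schwarz, we may discard events of probability $d^{-\omega(1)}$. In particular, Chernoff bounds let us assume $|S|\le K_0$ and $\|z\|_1\le2k$.

For a Top-$K$ SAE, let $A$ be the set of $K$ latents with the largest values of $(t_j)_+$.

**Lemma 3.** *Fix $f\in[0,1]$ and put $r^2=f\Delta+(1-f)k/(d\Delta)$. There is a $K_0$-admissible Top-$K_0$ SAE with at most $2n$ latents, $\mathrm{Ov}\to f$, and $\mathcal L\le(2+o(1))kr^2$. For a single modality $M$, the Top-$K_0$ SAE with $e_i=w_i=\phi_i^M$ has mean squared error at most $(1+o(1))k\sigma^2$.*

*Proof.* Give each concept $i\le fn$ one latent with encoder and decoder $a_i$. Give every other concept two latents, with decoders $\phi_i^\pm$ and encoders (2).

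Fix $M$. Then $t_j=y_j+\nu_j$, where $\nu_j$ is as in Lemma 2. The ideal code $y$ equals $cz_i$ on the latent $a_i$, equals $z_i$ on the latent $\phi_i^M$, and vanishes elsewhere. Its support $R$ has size $|S|$, and

$$
x^M=\sum_jy_jw_j+Mh\sum_{i\le fn}z_ib_i .
$$

Let $\theta=\sigma\log d\cdot\max_j\|e_j\|$. Then $\theta=O(r\log d)$. This follows from (2) when $f<1$, and from $\sigma^2=o(\Delta)$ when $f=1$. By Lemma 2, we may assume $|\nu_j|\le\theta$ for every $j$. There are three cases.

- If $j\in A\cap R$, then $|u_j-y_j|\le|\nu_j|$.
- If $j\in A\setminus R$, then $u_j\le\theta$.
- If $j\in R\setminus A$, then $A\setminus R$ is nonempty because $|R|\le|A|$. Comparing with one of its elements gives $y_j\le2\theta$.

The expected number of $j\in R$ with $y_j\le2\theta$ is $O(k\theta)$. Also $|A\setminus R|=K_0-|S|+|R\setminus A|$. The last two cases therefore contain $O(k^{2/3}+k\theta)=o(k/\log^2d)$ latents in expectation. Each plane has at most two latents, so by (3) their contribution to the error has mean square $o(kr^2)$.

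The remaining error lies in the planes $i\in S$. In plane $i$, its squared norm is at most $\nu_j^2+h^2z_i^2\mathbf 1\{i\le fn\}$, where $j\in R$ is the latent of concept $i$. The variable $\nu_j$ is independent of $z_i$. By (2), (3), and Lemma 2, this part has mean square at most

$$
(1+o(1))\,k\left(f(\sigma^2+\Delta)+(1-f)\frac k{d\Delta}\right)=(1+o(1))kr^2 .
$$

Apply Minkowski's inequality and sum over $M$ to obtain the loss bound.

The same estimates give $\mathbb E\|u\|_2^2=(2+o(1))k$, so the SAE is admissible. They also show that $\operatorname{supp}u$ differs from $R$ in $o(k)$ latents on average. The two ideal supports share exactly the latents of the active concepts $i\le fn$. Hence $\mathrm{Ov}\to f$.

For a single modality, repeat the argument with $y=z$, $\|e_j\|=1$, and $\sigma$ in place of $r$. There is no term in $b_i$. ∎

**Lemma 4.** *Let $\pi_i^\pm\in[0,1]$. Suppose that for both signs*

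$$
k\Big(2-\frac1n\sum_i\pi_i^\pm\Big)+k^{2/3}\le K\le2k .
$$

*Then there is a $K$-admissible tied Top-$K$ SAE with $3n$ latents and*

$$
\mathcal L\le\Big(\frac1n\sum_iH(\pi_i^+,\pi_i^-)+o(1)\Big)k\Delta .
$$

*Proof.* Write $q_i^\pm=q(\pi_i^\pm)$. Put $\lambda_i=(q_i^+-q_i^-)/(q_i^++q_i^-)$, with $\lambda_i=0$ if the denominator vanishes. Let $g_i$ be the unit vector along $ca_i+\lambda_ihb_i$, and let $g_i^\perp$ be a unit normal to it in plane $i$. Use the tied latents $g_i$, $g_i^\perp$, and $-g_i^\perp$.

The distance $D_i^\pm$ from $\phi_i^\pm$ to the line through $g_i$ is at most $h(1\mp\lambda_i)$. Therefore

$$
q_i^+(D_i^+)^2+q_i^-(D_i^-)^2\le\Delta\,H(\pi_i^+,\pi_i^-).\tag{4}
$$

Fix $M$. For a latent $j$ in plane $i$, set $y_j=(z_iw_j^\top\phi_i^M)_+$. Since $g_i^\top\phi_i^M>0$, we have $x^M=\sum_jy_jw_j$. Item 1 of Lemma 1 gives $|(t_j)_+-y_j|\le2k\mu$.

Form a reference set $A^\circ$ as follows. For each $i\in S$, include $g_i$. If $z_i$ exceeds the $\pi_i^M$-quantile of the exponential law, also include whichever of $\pm g_i^\perp$ has $y_j>0$, if either does. The size of $A^\circ$ is a sum of independent variables in $\{0,1,2\}$, with mean at most $K-k^{2/3}$ and variance at most $4k$. By Bernstein's inequality we may assume $|A^\circ|\le K$. Enlarge it to size $K$.

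Pair the elements of $A^\circ\setminus A$ with those of $A\setminus A^\circ$. Each such pair $(j,j')$ satisfies $y_j\le y_{j'}+4k\mu$. Thus

$$
\|y_{A^c}\|\le\|y_{(A^\circ)^c}\|+4k\mu\sqrt K .
$$

Within a plane, the columns with $y_j>0$ are orthonormal. By (3),

$$
\|x^M-\tilde x\|\le(1+o(1))\|y_{(A^\circ)^c}\|+O(k^2\mu).
$$

We have $k^2\mu=o(\sqrt\Delta)$ and $\mathbb E\|y_{(A^\circ)^c}\|^2\le p\sum_iq_i^M(D_i^M)^2$. Summing over $M$ and using (4) proves the loss bound. Finally, $\|u\|_2\le\|z\|_2+o(1)$, which gives admissibility. ∎

### B.3 Structure of Accurate Autoencoders

Throughout this subsection, consider a sequence of $K$-admissible SAEs and a scale $r$ with

$$
k\le K\le2k,\qquad \mathcal L=O(kr^2),\qquad d^{-1+\varepsilon}\le r^2\le d^{-\varepsilon/2}.\tag{5}
$$

We examine a typical active concept through the usual size-biased, or Palm, distribution. Under $\Pr_*$, draw $I\in[n]$ and $M$ uniformly and independently. Let $z_I$ be exponential with rate 1, and draw the other coordinates as usual. Set $x=x^M$. For every nonnegative function $\Psi$,

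$$
k\,\mathbb E_*\Psi(I,M,z)=\mathbb E\sum_{i\in S}\Psi(i,M,z),\tag{6}
$$

where $M$ is also uniform on the right.

We write *w.h.p.* for $\Pr_*$-probability $1-o(1)$. Since $\mathbb E|S|^2\le2k^2$, an event about $(M,z)$ of ordinary probability $1-o(1)$ holds w.h.p.

Put $\omega_{ij}=\|P_iw_j\|\le1$. Say that latent $j$ is *attached* to concept $i$ if $\omega_{ij}\ge r/k^2$, and *strongly attached* if $\omega_{ij}\ge k^{-3}$. The second condition implies the first. Let $J$ be the set of active latents attached to $I$, and define the local residual

$$
v=\sum_{j\in J}u_jP_Iw_j-z_I\phi_I^M .
$$

**Lemma 5.** *There are an event $\mathcal E$ that holds w.h.p. and a constant $T$, equal to 1 if $n\ge d^2$, with the following properties. Say that $j$ **serves** $I$ if $\mathcal E$ holds and $J=\{j\}$. Then a latent serves at most one concept on any input, and*

$$
\mathbb E_*\big[\|v\|^2;\mathcal E\big]\le\frac{\mathcal L}{2k}+o(r^2),\tag{7}
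$$

$$
\Pr\nolimits_*(I\text{ is served})\ge1-T\Big(\frac Kk-1\Big)-o(1),\tag{8}
$$

$$
\mathbb E_*\sum_ju_j^2\,\mathbf 1\{j\text{ serves }I\}\le B.\tag{9}
$$

*Proof.* The difference between $P_I(\tilde x-x)$ and $v$ has three parts.

- *Unattached latents.* By Cauchy–Schwarz, $\mathbb E\|u\|_1\le\sqrt{KBk}=O(k)$. So $\|u\|_1\le k^{4/3}$ w.h.p., and these latents contribute at most $rk^{-2/3}$.
- *Other concepts.* They contribute at most $\mu\|z\|_1\le2k\mu$ w.h.p.
- *Decoder bias.* We have $\|w_0\|\le\mathbb E\|\tilde x-x\|+\mathbb E\|x\|+\mathbb E\|u\|_1=O(k)$. Item 3 of Lemma 1 gives $\mathbb E_*\|P_Iw_0\|^2=O(k^2/d)$. So $\|P_Iw_0\|\le k^2/\sqrt d$ w.h.p.

By (1) and (5), the sum of these bounds is $o(r)$.

Next apply item 2 of Lemma 1. The probability that some latent is strongly attached to one concept of $S$ and attached to another is at most

$$
m\cdot4k^6\cdot\frac{4k^4}{r^2}\cdot p^2=O\Big(\frac{k^{12}}{nr^2}\Big)=o(1).
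$$

The probability that some latent is attached to more than $T$ concepts of $S$ is at most

$$
Bn\Big(\frac{4k^5}{nr^2}\Big)^{T+1}.
$$

This is $o(1)$ for $T=\lceil\varepsilon^{-2}\rceil$. If $n\ge d^2$, it is already $o(1)$ for $T=1$.

Let $\mathcal E_0$ be the event that $|S|\le2k$, that the bounds in the list hold, and that neither of these two attachment events occurs. By (3) and (6),

$$
\mathbb E_*\big[\|P_I(\tilde x-x)\|^2;\mathcal E_0\big]\le(1+o(1))\frac{\mathcal L}{2k}.
$$

Minkowski's inequality gives (7) with $\mathcal E_0$ in place of $\mathcal E$. In particular, $\|v\|\le\sqrt r$ w.h.p.

If $J$ contains no strongly attached latent, then $\|v\|\ge z_I-k^{-3}\|u\|_1$. On the preceding events this forces $z_I=o(1)$, which has probability $o(1)$. Let $\mathcal E$ be the part of $\mathcal E_0$ on which $J$ contains a strongly attached latent. It holds w.h.p. and satisfies (7).

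For $i\in S$ and active $j$, give the pair $(i,j)$ weight 1 if $j$ is strongly attached to $i$. Give it weight $1/T$ if $j$ is attached but not strongly. On $\mathcal E$, each active latent has total weight at most 1, while $I$ has total weight at least $1+\mathbf 1\{|J|\ge2\}/T$. By (6),

$$
\Pr\nolimits_*(\mathcal E)+\frac1T\Pr\nolimits_*(\mathcal E,\ |J|\ge2)\le\frac Kk,
$$

which proves (8).

A serving latent is strongly attached to its concept, so it is attached to no other concept of $S$. It therefore serves only one. Now (9) follows from (6) and the bound on $\mathbb E\|u\|_2^2$. ∎

Choose $L\to\infty$ slowly enough that $L^{22}r\to0$ and $L^5\zeta\to0$. Call a triple $(i,j,M)$ *faithful* if

$$
\omega_{ij}\ge\frac1{2L^2}\qquad\text{and}\qquad \Pr\nolimits_*\big(|\omega_{ij}t_j-z_I|\le Lr\ \big|\ I=i,\,M\big)\ge L^{-5}.
$$

Faithfulness is a property of the SAE and does not depend on the input.

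**Lemma 6.**

1. *W.h.p., if $j$ serves $I$, then $(I,j,M)$ is faithful.*
2. *Every faithful triple satisfies $|\omega_{ij}e_j^\top\phi_i^M-1|\le2L^6r$ and $\sigma\|e_j\|\le4L^8r$.*
3. *W.h.p., $|t_j-z_Ie_j^\top\phi_I^M|\le\sqrt r$ for every $j$ such that $(I,j,+)$ or $(I,j,-)$ is faithful.*

*Proof.* By (7) and (9), w.h.p. we have $\|v\|\le Lr$, $z_I\ge1/L$, and $u_j\le L$ for the serving latent, if there is one. For that latent, the reverse triangle inequality gives

$$
|\omega_{Ij}t_j-z_I|\le\|v\|.\tag{10}
$$

Hence $\omega_{Ij}\ge1/(2L^2)$. By item 2 of Lemma 1, at most $16L^4m$ pairs $(i,j)$ satisfy this lower bound. The unfaithful triples among them contribute probability at most $16L^4(m/n)L^{-5}=o(1)$. This proves item 1.

Fix a faithful triple, and write $\omega=\omega_{ij}$ and $\alpha=e_j^\top\phi_i^M$. Given $I=i$ and $M$,

$$
\omega t_j-z_I=(\omega\alpha-1)z_I+\omega(\beta_j+\nu),\tag{11}
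$$

where $\nu$ is as in Lemma 2 and is independent of $z_I$.

The density of $z_I$ is at most 1. Conditioning on $\nu$ therefore gives $L^{-5}|\omega\alpha-1|\le2Lr$. In particular, $e_j\neq0$. Conditioning on $z_I$ and applying Lemma 2 gives

$$
L^{-5}\le\frac{Lr}{\omega\sigma\|e_j\|}+2\zeta .
$$

These two inequalities prove item 2.

By Lemma 2 and Markov's inequality, the bounds $z_I\le L$ and $|\nu|\le L^{11}r$ fail with total probability $O(L^{-6})$. So some outcome satisfies both bounds and also $|\omega t_j-z_I|\le Lr$. Substituting it into (11) gives $|\beta_j|=O(L^{11}r)=o(\sqrt r)$.

In either modality, item 2 and Lemma 2 give $\Pr(|\nu|>\sqrt r/2)=O(L^{16}r)$. Summing over the at most $16L^4m$ pairs and averaging over $I$ bounds the failure probability in item 3 by $O(L^{20}r)=o(1)$. ∎

Among the latents $j$ for which $(i,j,M)$ is faithful, let $j_i^M$ be one that maximizes the slope $e_j^\top\phi_i^M$. Call this slope $\alpha_i^M$. If there is no such latent, leave $j_i^M$ undefined and set $\alpha_i^M=1$. Item 2 of Lemma 6 shows that $\alpha_i^M\ge1/2$ in all cases.

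**Lemma 7.** *For every deterministic $\delta=o(1)$, w.h.p. $|\alpha_I^Mz_I-\tau|>\delta$. Moreover, w.h.p., if $I$ is served, then it is served by $j_I^M$.*

*Proof.* Let $X$ count the $i\in S$ with $|\alpha_i^Mz_i-\tau|\le\delta$. Any two of these values are within $2\delta$ of each other, whatever $\tau$ is. Given $S$ and $M$, the values $\alpha_i^Mz_i$ are independent and have densities at most 2. Counting ordered pairs gives $\mathbb E[X(X-1)]\le8\delta k^2$. Hence $\mathbb EX\le1+k\sqrt{8\delta}=o(k)$, and (6) proves the first claim.

Suppose that a faithful $j\ne j_I^M$ serves $I$. Then $j_I^M$ is attached to $I$ but is not in $J$, so it is inactive. On the event in item 3 of Lemma 6,

$$
\alpha_I^Mz_I-\sqrt r\le t_{j_I^M}\le\tau\le t_j\le\alpha_I^Mz_I+\sqrt r .
$$

By the first claim, this has probability $o(1)$. Item 1 of Lemma 6 covers unfaithful $j$. ∎

Let $\pi_i^M=\Pr_*(j_i^M\text{ serves }I\mid I=i,M)$, with value 0 if $j_i^M$ is undefined. By (8) and Lemma 7,

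$$
\frac1{2n}\sum_i(\pi_i^++\pi_i^-)\ge1-T\Big(\frac Kk-1\Big)-o(1).\tag{12}
$$

When $j_i^+$ and $j_i^-$ are both defined, call $i$ *merged* if they are equal and *split* otherwise.

**Lemma 8.** *If $i$ is merged, then $\mathbb E_*[\|v\|^2;\mathcal E\mid I=i]\ge\frac12c^2\Delta\,H(\pi_i^+,\pi_i^-)$.*

*Proof.* Let $j=j_i^+=j_i^-$, and let $D^\pm$ be the distance from $\phi_i^\pm$ to the line through $P_iw_j$. In plane $i$, the determinant of $(\phi_i^+,\phi_i^-)$ has absolute value $2ch$. Expanding it in an orthonormal basis adapted to that line gives $D^++D^-\ge2ch$.

When $j$ serves $i$, we have $\|v\|\ge z_ID^M$. The integral of $z_I^2$ over any event of probability $\pi$ is at least $q(\pi)$. The conditional expectation is therefore at least

$$
\tfrac12\big(q(\pi_i^+)(D^+)^2+q(\pi_i^-)(D^-)^2\big)\ge\tfrac14(D^++D^-)^2H(\pi_i^+,\pi_i^-),
$$

by Cauchy–Schwarz. Now use $h^2=\Delta/2$. ∎

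### B.4 Proofs of Theorem 1, Corollary 1, and Proposition 1

*Proof of Theorem 1.* Lemma 3 gives the upper bound. For the lower bound, set $r^2=f\Delta+(1-f)k/(d\Delta)$. It suffices to consider subsequences on which $\mathcal L\le2kr^2$, so that (5) holds.

Since $K_0/k\to1$, (12) shows that w.h.p. $j_I^M$ serves $I$. After discarding $o(n)$ concepts, every remaining concept is merged or split and has $\pi_i^\pm=1-o(1)$ uniformly.

*Step 1: the threshold tends to zero.* By (9) and item 3 of Lemma 6, for every fixed $\xi>0$,

$$
\Pr\nolimits_*(\alpha_I^Mz_I>\xi+1)\le B/\xi^2+o(1).
$$

The amplitude $z_I$ is independent of $(I,M)$ and exceeds 1 with constant probability. So there is a constant $\alpha_0$ such that, for each $M$, at least $n/2$ concepts have $\alpha_i^M\le\alpha_0$.

Fix $\gamma>0$, and let $Y$ count the $i\in S$ with $\alpha_i^Mz_i\le\gamma$. Given $M$, this is a sum of independent indicators with mean at least $\frac k2(1-\exp(-\gamma/\alpha_0))$. Hence $Y\ge c_\gamma k$ with probability $1-o(1)$, for some constant $c_\gamma>0$.

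W.h.p. the latent $j_I^M$ is active, so $\tau\le\alpha_I^Mz_I+\sqrt r$. Therefore, by (6),

$$
o(1)=\Pr\nolimits_*(\alpha_I^Mz_I\le\gamma,\ \tau>2\gamma)=\frac1k\,\mathbb E[Y;\tau>2\gamma]\ge c_\gamma\big(\Pr(\tau>2\gamma)-o(1)\big).
$$

Thus $\tau\to0$ in ordinary probability, and hence also under $\Pr_*$.

*Step 2: split latents have long encoders.* W.h.p., if $I$ is split, the latent $j'=j_I^{-M}$ is inactive on $x^M$. Indeed, it is attached to $I$, while $J=\{j_I^M\}$. Item 3 of Lemma 6 then gives

$$
z_I\,e_{j'}^\top\phi_I^M\le\tau+\sqrt r .
$$

Use Step 1 and the independence of $z_I$ from $(I,M)$. For every fixed $\gamma>0$, only $o(n)$ split concepts have such a slope above $\gamma$. After discarding another $o(n)$ concepts, every split $i$ satisfies $e_j^\top\phi_i^{-M}\le o(1)$, uniformly, for both $M$ and $j=j_i^M$.

Combining this with item 2 of Lemma 6 and $\omega_{ij}\le1$ gives

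$$
2h\,\omega_{ij}\|e_j\|\ge\omega_{ij}\,e_j^\top(\phi_i^M-\phi_i^{-M})\ge1-o(1).
$$

Hence $\theta:=\omega_{ij}\sigma\|e_j\|$ satisfies $\theta^2\ge(1-o(1))\,k/(d\Delta)$.

*Step 3: long encoders produce error.* Fix such $i$, $M$, and $j$, and let $N$ be standard normal. Among intervals of a given length, the centered one has the largest Gaussian measure. Conditioning on $z_I$ in (11) and applying Lemma 2 therefore gives, for all $\xi>0$,

$$
\Pr\nolimits_*\big(|\omega_{ij}t_j-z_I|>\xi\theta\ \big|\ I=i,M\big)\ge\Pr(|N|>\xi)-2\zeta .
$$

The latent $j$ serves $i$ with conditional probability $1-o(1)$. By (10) and dominated convergence,

$$
\mathbb E_*\big[\|v\|^2;\mathcal E\mid I=i,M\big]\ge\theta^2\int_0^\infty2\xi\,\big(\Pr(|N|>\xi)-o(1)\big)_+\,d\xi\ge(1-o(1))\frac k{d\Delta}.
$$

For a remaining merged concept, Lemma 8 and $H(1,1)=2$ give the lower bound $(1-o(1))\Delta$.

Let $f_{\rm m}n$ and $f_{\rm s}n$ be the numbers of remaining merged and split concepts, so that $f_{\rm m}+f_{\rm s}\to1$. By (7),

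$$
\frac{\mathcal L}{2k}+o(r^2)\ge(1-o(1))\Big(f_{\rm m}\Delta+f_{\rm s}\frac k{d\Delta}\Big).\tag{13}
$$

*Step 4: the merged fraction is the overlap.* Use the same $(I,z)$ for both modalities. W.h.p., $j_I^+$ serves $I$ on $x^+$ and $j_I^-$ serves $I$ on $x^-$. If $I$ is merged, then $j_I^+$ is active on both inputs. If $I$ is split, it is active on $x^+$ only. Distinct concepts have distinct serving latents, so (6) gives

$$
\mathrm{Ov}\ge f_{\rm m}-o(1),\qquad K_0/k-\mathrm{Ov}\ge f_{\rm s}-o(1).
$$

Thus $f_{\rm m}\to f$ and $f_{\rm s}\to1-f$. Since $f$ is fixed and both terms in (13) are nonnegative, the right side of (13) is at least $(1-o(1))r^2$. ∎

*Proof of Corollary 1.* Theorem 1 with $f=0$ and $f=1$ gives the upper bound. For the lower bound, every subsequence of admissible SAEs has a further subsequence on which $\mathrm{Ov}$ converges to some $f\in[0,1]$. Apply Theorem 1 along it.

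Under either condition on $\Delta$, the larger of $\Delta$ and $k/(d\Delta)$ exceeds the smaller by a factor bounded away from 1. Near-optimality then forces every subsequential limit to be $f=1$ in the first case and $f=0$ in the second. ∎

*Proof of Proposition 1.* The last statement of Lemma 3 bounds the total loss by $(2+o(1))k\sigma^2=(4+o(1))k^2/d$. At $\Delta=\sqrt{k/d}$, Corollary 1 gives $\mathcal L^\star(K_0)=(2+o(1))k\sqrt{k/d}$. Divide the two expressions. ∎

### B.5 Proof of Theorem 2

*Properties of $F$.* The function $H$ is continuous and symmetric. Mixing distributions shows that $F$ is convex, so $F$ is continuous on $(1,\infty)$.

If $\kappa\ge3/2$, the pair $(1,0)$ is feasible and gives $F(\kappa)=0$. If $\kappa<3/2$, the pair $(1,3-2\kappa)$ gives $F(\kappa)\le2q(3-2\kappa)$. In the other direction,

$$
H(\pi,\pi')\ge q(\min\{\pi,\pi'\})\ge q\big((\pi+\pi'-1)_+\big).
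$$

Since $q$ is increasing and convex, Jensen's inequality gives $F(\kappa)\ge q(3-2\kappa)>0$.

*Upper bound.* Fix $\kappa'\in(1,\kappa)$ and a nearly optimal law for $F(\kappa')$. Symmetrize it, so that both coordinates have mean at least $2-\kappa'$. Choose pairs $(\pi_i^+,\pi_i^-)$ whose empirical laws converge to it. The hypothesis of Lemma 4 holds for all large $d$. Apply that lemma, and then let $\kappa'\uparrow\kappa$.

*Lower bound.* By the upper bound, it suffices to consider SAEs with $\mathcal L=O(k\Delta)$. Apply Section B.3 with $r^2=\Delta$ and $T=1$. Since $\Delta=o(\sigma)$, we may also require $L^9\Delta/\sigma\to0$. By item 2 of Lemma 6, every faithful triple satisfies

$$
|e_j^\top(\phi_i^+-\phi_i^-)|\le2h\|e_j\|=O(L^8\Delta/\sigma)=o(1/L).\tag{14}
$$

For each split concept $i$, choose a sign $M_i$ with $\alpha_i^{M_i}\le\alpha_i^{-M_i}$. Suppose that $I$ is split, that $M=M_I$, and that $j_I^M$ serves $I$. Then $j_I^{-M}$ is inactive. By (14), its slope along $\phi_I^M$ is at least $\alpha_I^M-o(1/L)$. W.h.p. $z_I\le L$ and the event in item 3 of Lemma 6 holds, and then

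$$
\alpha_I^Mz_I-o(1)\le t_{j_I^{-M}}\le\tau\le t_{j_I^M}\le\alpha_I^Mz_I+o(1).
$$

By Lemma 7, this has probability $o(1)$. Hence $\sum_{i\text{ split}}\pi_i^{M_i}=o(n)$.

Define $\bar\pi_i^M$ by replacing these values $\pi_i^{M_i}$ with zero and leaving all others unchanged. For every concept that is not merged, one of $\bar\pi_i^\pm$ now vanishes, so $H(\bar\pi_i^+,\bar\pi_i^-)=0$. By (12),

$$
\frac1{2n}\sum_i(\bar\pi_i^++\bar\pi_i^-)\ge2-\kappa-o(1).
$$

The empirical law of these pairs is thus feasible for $F(\kappa+o(1))$. By (7), Lemma 8, and continuity of $F$,

$$
\frac{\mathcal L}{k\Delta}+o(1)\ge\frac{c^2}n\sum_iH(\bar\pi_i^+,\bar\pi_i^-)\ge F(\kappa)-o(1).
$$

*Overlap.* A merged concept is served by its common latent on both inputs with conditional probability at least $\bar\pi_i^++\bar\pi_i^--1$. For every other concept, this quantity is nonpositive. Distinct concepts have distinct serving latents, so (6) gives

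$$
\mathrm{Ov}\ge\frac1n\sum_i(\bar\pi_i^++\bar\pi_i^--1)\ge3-2\kappa-o(1).\qquad∎
$$
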